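# Single-copy stabilizer learning: the tradeoff between gates and copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the number of copies needed to learn an $n$-qubit stabilizer state depends on the size of the circuits that measure it. For adaptive single-copy Clifford measurements with $G\ge Cn$ two-qubit gates each, the answer is $\Theta(n+n^3/(G\log n))$. A polynomial-time algorithm attains this on every stabilizer state. The lower bound holds for a random stabilizer state, and it extends to arbitrary gates up to one logarithmic factor. Consequently, adaptive measurements of polylogarithmic depth need $n^2/\mathrm{polylog}(n)$ copies, and learning from $O(n)$ copies is possible exactly when $G=\Omega(n^2/\log n)$. The lower bounds follow from a theorem about arbitrary finite families of measurements that depends only on the size of the family.

## I. Introduction

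Stabilizer states are the code states of most quantum error-correcting codes, and identifying one from measurement data is a basic problem in quantum learning. An $n$-qubit stabilizer state is specified by about $n^2/2$ bits, so $\Omega(n)$ copies are necessary. Bell sampling attains this bound [1], but it measures two copies jointly.

Single-copy protocols avoid the quantum memory that this requires [2]. Cho and Kim showed that they can also avoid deep circuits: logarithmic depth suffices for almost all stabilizer groups, and $O(n^2)$ copies suffice when the input is a stabilizer state [3]. Logarithmic depth was later shown to suffice in the worst case [4]. For non-adaptive measurements, $n^2$ copies are necessary at any depth [5], so shallow circuits appeared to cost nothing.

That picture changed when Bittel, Eisert, Gong, Mele and Schatzki showed that *adaptive* single-copy measurements need only $O(n)$ copies [6]. Their measurement circuit grows in every round, until it is a full Clifford circuit. This raises the question of whether a learner can have both few copies and small circuits.

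We show that it cannot, and we find the whole tradeoff. In the table, every measurement may depend on all earlier outcomes.

| Measurement on each copy | Number of copies |
|---|---|
| Clifford, $G\ge Cn$ two-qubit gates | $\Theta\big(n+n^3/(G\log n)\big)$ |
| Arbitrary, $G\ge Cn$ two-qubit gates | the same, up to a factor $O(\log n)$ |
| Arbitrary, all-to-all depth $C\log n\le D\le n$, no ancillas | $n^2/D$, up to logarithms |
| Arbitrary single-qubit bases | $\Omega(n^2/\log^2 n)$ |
| The logarithmic-depth ensembles of [3,4] | $\Omega(n^2/\log n)$ |

The main work is the lower bound. The usual way to handle adaptivity is to show that no available measurement is very informative about the target [7]. Here that is false. Among $2^B$ random stabilizer bases, one expects some basis to share about $\sqrt B$ generators with the target, and such a basis gives $\sqrt B$ bits per copy. For single-qubit measurements, this method therefore stops at $n^{3/2}$ copies.

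We prove instead that the learner cannot *find* the informative measurements. Our argument combines a decomposition used in communication complexity [8,9] with a level-$d$ inequality for functions of matrices [10].

## II. Preliminaries

Logarithms are base two, and $n$ is sufficiently large. Unsigned Pauli operators are vectors in $\mathbb F_2^{2n}$, with symplectic form $[\cdot,\cdot]$ and symplectic complement $\perp$. The $Z$-type operators form the Lagrangian subspace $\mathcal Z$. The unsigned stabilizers of a stabilizer state $\psi$ form a Lagrangian subspace $\mathrm{Weyl}(\psi)$. The joint eigenbasis of a Lagrangian subspace is a *stabilizer basis*. All POVMs have finitely many outcomes.

**Definition 1 ($G$-gate learner).** A *learner* measures copies of an unknown stabilizer state $\psi$ one at a time and outputs a guess for $\mathrm{Weyl}(\psi)$. Each POVM may depend on earlier outcomes and on random coins.

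A *$G$-gate learner* implements each POVM by appending ancillas in $|0\rangle$, applying at most $G$ two-qubit gates and any number of single-qubit gates, and measuring in the computational basis. Gates may act on any pair of qubits. The learner is *Clifford* if all its gates are.

The lower bounds place no limit on classical time or memory.

## III. Computational difference sampling

Measure two copies in the basis of a Lagrangian $L$ and compare the outcomes [2]. Their difference is a uniformly random linear functional on $L$ that vanishes on $\mathrm{Weyl}(\psi)\cap L$. Equivalently, it is $[u,\cdot]|_L$ for a uniformly random $u\in\mathrm{Weyl}(\psi)$. The learner thus sees the coset $u+L$, but not $u$.

The following update is the one of [6], written in symplectic form.

**Lemma 1 (Adaptive update).** *Choose $v$ uniformly from $u+L$, and let $L'=(L\cap v^\perp)+\langle v\rangle$. Then $L'$ is Lagrangian and contains $\mathrm{Weyl}(\psi)\cap L$. For every $u$, it contains $u$ with probability at least $1/2$.*

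## IV. Learning with a gate budget

Our main result is the following.

**Theorem 1 (Gates versus copies).** *There is a constant $C$ such that the following holds for $G\ge Cn$ and*
$$T_0=n+\frac{n^3}{G\log n}.$$

1. *A polynomial-time $G$-gate Clifford learner identifies every stabilizer state, including its signs, from $O(T_0)$ copies with probability $1-2^{-\Omega(n)}$.*
2. *Every $G$-gate Clifford learner needs $\Omega(T_0)$ copies.*
3. *Every $G$-gate learner needs $\Omega\big(T_0/\log(2T_0/n)\big)$ copies.*

*The lower bounds hold for a uniformly random stabilizer state and any fixed positive success probability.*

The algorithm interrupts the updates before the circuit becomes too large. It reads out the stabilizers that have become visible, and starts again.

> **Algorithm 1: Learning with restarts**
>
> **Input:** copies of $\psi$ and an integer $1\le k\le n$.
>
> Repeat $\lceil 8n/k\rceil$ times:
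> 1. Set $L=\mathcal Z$ and apply the update of Lemma 1 $k$ times.
> 2. Draw $2n$ difference samples in the basis $L$. Record their common kernel, with the signs observed in one outcome.
>
> **Output:** the group generated by the recorded operators.

It uses $O(n^2/k)$ copies, and its measurements are cheap for the following reason.

**Lemma 2 (Circuit size).** *If $\dim(L\cap\mathcal Z)\ge n-k$, the basis $L$ can be measured without ancillas using $O(n+nk/\log n)$ two-qubit Clifford gates. It can also be measured in depth $O(k\log n)$.*

Lemmas 1 and 2 and Theorem 1(1) are proved in Appendix B.

## V. Lower bound

The lower bound uses only the number of bits needed to name a measurement.

**Theorem 2 (Restricted measurement families).** *Let $\mathfrak M$ be any family of at most $2^B$ POVMs on $n$ qubits, and let $\kappa=\log n+B/n$. Suppose a learner chooses its POVMs adaptively from $\mathfrak M$ and succeeds with fixed positive probability on a uniformly random stabilizer state. Then it uses*
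$$\Omega\!\left(\frac{n^2}{\kappa\,\log(2+n/\kappa)}\right)$$
*copies. If $\mathfrak M$ consists of stabilizer bases, it uses $\Omega(n^2/\kappa)$ copies.*

The proof is in Appendices C and D. At a high level, we let a referee who knows $\psi$ help the learner by announcing stabilizers. Fix $k=\Theta(\kappa)$. The referee intervenes in two situations.

First, when some stabilizers become too likely under the learner's posterior, the referee announces them. Each such stabilizer uses up $\Omega(n)$ bits of the learner's accumulated information.

Second, when the learner selects a measurement that could give much more than $k$ bits, the referee announces random stabilizers that are visible in it. This keeps the gain at $O(k)$ bits per copy.

The difficulty is to show that the second situation is rare. Every such announcement certifies that the learner's choices of measurement carried $k$ bits of information about $\psi$. But a single outcome holds only $O(k)$ bits about $\psi$, and we show that passing on any of them takes $\Omega(n)$ bits of description. A $B$-bit choice can therefore make use of only $O(B/n)$ outcomes. Balancing these quantities shows that few stabilizers are ever announced, and so most of the state remains unknown.

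**Corollary 1.**

1. *Learning from $O(n)$ copies is possible if and only if $G=\Omega(n^2/\log n)$, whether or not the gates are Clifford.*
2. *Ancilla-free measurements of depth $D\ge1$ need $\Omega(n^2/(D\log^2 n))$ copies. For $C\log n\le D\le n$, all-to-all circuits achieve $O(n^2\log n/D)$.*
3. *Adaptively chosen single-qubit bases need $\Omega(n^2/\log^2 n)$ copies. Single-qubit Pauli bases, and one or two layers of Clifford blocks of size $O(\log n)$, need $\Omega(n^2/\log n)$.*

Appendix E derives Theorem 1(2,3) and Corollary 1 from Theorem 2.

## VI. Discussion and Outlook

Adaptivity can replace quantum memory in stabilizer learning, but only when it is combined with large circuits. Between $Cn$ and $n^2/\log n$ Clifford gates per copy, the product of copies and gates per copy stays at $\Theta(n^3/\log n)$. Bell sampling uses $O(n^2)$ gates in total. Quantum memory therefore keeps a nearly linear advantage once gates are counted. Likewise, the quadratic copy count of the shallow protocol in [3] is optimal up to logarithms among all shallow protocols, including adaptive ones.

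Several questions remain. We do not know whether the logarithm in Theorem 1(3) can be removed, or whether single-qubit measurements need exactly $\Theta(n^2)$ copies. Our algorithm uses long-range gates, so the tradeoff on a line could be worse. It would also be interesting to find the corresponding tradeoff for stabilizer dimension $n-t$ with $t>0$.

## Appendix A: Related work

*Shallow and adaptive stabilizer learning.* The closest works are [3,4], which reduce depth without adaptivity, and [6], which reduces copies without a gate budget. Algorithm 1 is a restarted version of the algorithm of [6]. Tradeoffs involving quantum memory are studied in [12].

*Lower bounds.* The $\Omega(n^2)$ bound of [5] uses the same hard states as ours. As noted in [6], it applies only to non-adaptive measurements. Lowe and Nayak [7] treat adaptive choices from a finite family for general state tomography. We know of no earlier near-quadratic bound for adaptive stabilizer learning, even with single-qubit Pauli measurements.

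*Techniques.* Lemma 3 adapts the density-restoring partition of Göös, Pitassi and Watson [8] to stabilizer groups. The principle that a short message can exploit only a few hidden bits comes from lifting theorems [8,9]. The one deep result we import is Fact 1, due to Evra, Kindler and Lifshitz [10], building on [11].

## Appendix B: Performance guarantees of the learning algorithm

*Proof of Lemma 1.* If $u\in L$, then $L'=L$. Otherwise $L\cap v^\perp=L\cap u^\perp$ is a hyperplane of $L$ that contains $\mathrm{Weyl}(\psi)\cap L$, and adding $v$ gives a Lagrangian. With probability $1/2$, the uniform vector $u+v\in L$ lies in this hyperplane, and then $u\in L'$. ∎

*Proof of Lemma 2.* The $X$-parts of $L$ span a space of dimension $r\le k$. Put a basis of this space in reduced echelon form. CNOTs from the $r$ pivot qubits to the other qubits then clear all $X$-parts outside the pivots. The new Lagrangian contains $Z_j$ for every non-pivot $j$, so a Clifford on the pivots maps it to $\mathcal Z$. That Clifford needs $O(r^2/\log(2+r))=O(nk/\log n)$ gates [14], or depth $O(r)$ [15].

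To implement the CNOTs, we use the grouping idea of [13]. Split the pivots into groups of at most $s=\lfloor\frac12\log n\rfloor$. For one group, sort the targets into at most $\sqrt n$ classes according to the parity they must receive. In each class, apply CNOTs from one representative to the other members, add the parity to the representative, and repeat the first CNOTs. This adds the parity to every member. It costs at most $2n+s\sqrt n$ gates per group, and $O(n+nk/\log n)$ in total.

For the depth bound, take $s=1$ and replace the CNOTs from the representative by a binary tree and its inverse. ∎

*Proof of Theorem 1(1).* Each update keeps a hyperplane of $L$, so $\dim(L\cap\mathcal Z)\ge n-k$ throughout. By Lemma 2, we can take $k=\Theta(\min\{n,G\log n/n\})$. The number of copies is then $O(n^2/k)=O(T_0)$.

The algorithm makes at least $8n$ updates, with independent uniform vectors $u\in\mathrm{Weyl}(\psi)$. By Lemma 1, we can mark each update with probability exactly $1/2$, independently of its $u$ and of the past, so that every marked $u$ lies in the final $L$ of its round. Except with probability $2^{-\Omega(n)}$, at least $2n$ updates are marked and their vectors span $\mathrm{Weyl}(\psi)$. In each round, the recorded kernel equals $\mathrm{Weyl}(\psi)\cap L$ except with probability $2^{-n}$. All classical steps are linear algebra over $\mathbb F_2$. ∎

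## Appendix C: Quadratic phase states and dense distributions

From now on we keep track of signs. A *group* is an abelian group $A$ of Hermitian Pauli operators with $-I\notin A$. We write
$$\dim A=\log|A|,\qquad \rho_A=2^{-n}\sum_{g\in A}g.$$
The stabilizer group of $\psi$ is $S$, so $\rho_S=\psi$.

Let $\mathcal P_A$ be the set of cosets $u=gA$, where $g\notin\pm A$ is a Hermitian Pauli operator commuting with $A$. The code space of $A$ has $m=n-\dim A$ qubits. On it, these cosets act as the non-identity Pauli operators, each with both signs. For a group $W\supseteq A$, let $(W/A)^*\subseteq\mathcal P_A$ be the set of its nontrivial cosets. Then
$$\rho_W-\rho_A=\sum_{u\in(W/A)^*}\rho_Au. \tag{C1}$$
For $E\succeq0$, Pauli orthogonality and the fact that purity is at most one give
$$|\mathrm{tr}(E\rho_Au)|\le \mathrm{tr}(E\rho_A),\qquad \sum_{u\in\mathcal P_A}\mathrm{tr}(E\rho_Au)^2\le2^{m+1}\,\mathrm{tr}(E\rho_A)^2. \tag{C2}$$

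Our prior $\pi$ is uniform over the *quadratic phase states*
$$|\psi\rangle=2^{-n/2}\sum_x(-1)^{q(x)}|x\rangle,\qquad \deg q\le2,\quad q(0)=0.$$
The stabilizers of this state are the maps $|x\rangle\mapsto(-1)^{q(x)+q(x+a)}|x+a\rangle$ for $a\in\mathbb F_2^n$.

Call $A$ *admissible* if $\pi(A\subseteq S)>0$. Conditioning on $A\subseteq S$ fixes $q$ up to a quadratic polynomial on the quotient of $\mathbb F_2^n$ by the $X$-parts of $A$. After a Clifford identification of the code space, $\psi$ is therefore a uniform quadratic phase state on $m$ qubits. For admissible $A\subseteq W$, put $\pi(W|A)=\pi(W\subseteq S\mid A\subseteq S)$. Counting polynomials gives
$$\lambda(W|A):=\log\frac1{\pi(W|A)}=\sum_{l=\dim A}^{\dim W-1}(n-l). \tag{C3}$$

Let $\epsilon\le1/100$ be a positive absolute constant, fixed in Lemma 4.

**Definition 2.** A distribution $\mu$ on quadratic phase states is *dense over $A$* if $A\subseteq S$ almost surely and, for all admissible $W\supseteq A$,
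$$\mu(W\subseteq S)\le2^{\epsilon n\dim(W/A)}\,\pi(W|A).$$

**Lemma 3 (Restoring density).** *Suppose $A\subseteq S$ almost surely under $\mu$. The support of $\mu$ can be partitioned into pieces with masses $P_l$ and distinct labels $W_l\supseteq A$, such that the following hold.*

1. *Conditioned on piece $l$, the distribution is dense over $W_l$.*
2. *For every $\theta>0$, the pieces with $P_l<\theta\,2^{\epsilon n\dim(W_l/A)}\pi(W_l|A)$ have total mass at most $\theta$.*
3. *For every admissible $V\supseteq A$, the sum of $\pi(W_l|V)$ over the pieces with $W_l\supseteq V$ and $P_l\ge2^{-2n^2}$ is at most $2n^2$.*

*Proof.* Let $\Omega_l$ be the part of the support not in an earlier piece. Choose $W_l$ to maximize
$$\frac{\mu(\Omega_l\cap\{W\subseteq S\})}{2^{\epsilon n\dim(W/A)}\,\pi(W|A)}$$
over admissible $W\supseteq A$. Let piece $l$ be $\Omega_l\cap\{W_l\subseteq S\}$.

Comparing $W_l$ with its supergroups proves (1). Comparing it with $A$ shows that the pieces in (2) have $\mu(\Omega_l)<\theta$, which proves (2).

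For (3), put $a_l=\mu(\Omega_l\cap\{V\subseteq S\})$, a nonincreasing sequence. If $W_l\supseteq V$, comparison with $V$ gives $\pi(W_l|V)\le P_l/a_l$, and also $a_{l+1}=a_l-P_l$. Thus $P_l/a_l\le\ln(a_l/a_{l+1})$. Use this for every term of the sum except the last, which is at most one. The total is at most $1+\ln2^{2n^2}\le2n^2$. ∎

We next state the imported inequality. For a function $f$ on $\mathbb F_2^{m\times m}$, let $f^{=r}$ be its projection onto the characters $M\mapsto(-1)^{\mathrm{tr}(XM)}$ with $\mathrm{rank}\,X=r$. An *$r$-restriction* is a coset of $\{N:V_1\subseteq\ker N,\ \mathrm{im}\,N\subseteq V_2\}$, where $\dim V_1+\mathrm{codim}\,V_2=r$. Function norms refer to the uniform probability measure.

**Fact 1 (Theorem 1.14 in [10], over $\mathbb F_2$).** *Let $f:\mathbb F_2^{m\times m}\to\{0,1\}$ have mean at most $\beta$ on every $r$-restriction, and let $\ell$ be a power of two. Then*
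$$\|f^{=r}\|_2^2\le2^{460r^2\ell}\,\mathbb E[f]\,\beta^{1-2/\ell}.$$

**Lemma 4 (Low-degree functions).** *Let $\mu$ be dense over $A$ with $\dim A\le n/100$, and let $q$ denote the polynomial of the $m$-qubit logical state. For small enough $\epsilon$, every real linear combination $f$ of the functions $(-1)^{q(x_1)+\dots+q(x_4)}$ satisfies $\mathbb E_\mu|f|\le2^{n/10}\|f\|_2$.*

*Proof.* Write $q(x)=x^{\mathsf T}Mx$, so that a uniform $M$ gives a uniform $q$. As a function of $M$, $f$ involves only ranks $r\le4$. Let $h$ be the density of $\mu$ relative to the uniform distribution. Taking $W=S$ in Definition 2 gives $h\le2^{\epsilon n^2}$.

Every $r$-restriction is a union of cosets of $\{N:NV=N^{\mathsf T}V=0\}$, where $V$ is the sum of $V_1$ and the orthogonal complement of $V_2$. On each such coset, $q$ is uniform subject to $W\subseteq S$, for some $W$ with $\dim(W/A)=\dim V\le r$. So $h$ has mean at most $2^{4\epsilon n}$ on every $r$-restriction with $r\le4$.

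Let $1\le\tau\le2^{\epsilon n^2}$ and $\Omega\subseteq\{h>\tau\}$. Apply Fact 1 with $\beta=2^{4\epsilon n}/\tau$ and $\sqrt\epsilon\,n\le\ell\le2\sqrt\epsilon\,n$. Since $\mathbb E[\mathbf 1_\Omega]\le\beta$, we obtain
$$\|\mathbf 1_\Omega^{=r}\|_2\le2^{O(\sqrt\epsilon\,n)}/\tau\qquad(0\le r\le4).$$
Split $\{h>\tau\}$ by the sign of $f$ and apply Cauchy–Schwarz to each part. This gives $\mathbb E[\mathbf 1_{h>\tau}|f|]\le2^{O(\sqrt\epsilon\,n)}\|f\|_2/\tau$. Now use $\mathbb E_\mu|f|=\int_0^{2^{\epsilon n^2}}\mathbb E[\mathbf 1_{h>\tau}|f|]\,d\tau$, where the range $\tau\le1$ contributes at most $\|f\|_2$. ∎

For a POVM $\mathcal M=\{E_y\}$, write $p_A(y)=\mathrm{tr}(E_y\rho_A)$. Omitting outcomes with $p_A(y)=0$, define the *visibilities*
$$\xi_{\mathcal M,A}(u)=\sum_y\frac{\mathrm{tr}(E_y\rho_Au)^2}{p_A(y)},\qquad \Xi_{\mathcal M,A}(S)=\sum_{u\in(S/A)^*}\xi_{\mathcal M,A}(u).$$
By (C2), $\xi\le1$ and $\sum_{u\in\mathcal P_A}\xi(u)\le2^{m+1}$.

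**Lemma 5 (Measuring a dense ensemble).** *Let $\mu$ be dense over $A$ with $\dim A\le n/100$. Then:*

1. $\|\mathbb E_\mu\psi-\rho_A\|_1\le2^{-n/3}$.
2. *For every POVM $\mathcal M$, the function $F=\sum_yp_S(y)^2/p_A(y)$ satisfies $\mathbb E_\mu|F-1-\Xi_{\mathcal M,A}|\le2^{-n/3}$.*

*Proof.* Work on the code space, of dimension $d=2^m\ge2^{0.99n}$. The states are real, so we may replace all observables and POVM elements by their real parts.

Two even-size sets of points define the same character of $q$ exactly when their symmetric difference lies in the Reed–Muller code $\mathrm{RM}(m-3,m)$. This code has minimum weight eight, and its words of weight eight are the three-dimensional affine subspaces [16].

(1) Let $O$ be real symmetric with $\|O\|\le1$. Then
$$f=\mathrm{tr}\,O(\psi-\rho_A)=d^{-1}\sum_{x\ne x'}O_{xx'}(-1)^{q(x)+q(x')}.$$
Distinct unordered pairs give distinct characters, so $\|f\|_2^2\le2/d$. Apply Lemma 4.

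(2) Let $O=\sum_yE_y\otimes E_y/\mathrm{tr}E_y$. Then $0\preceq O\preceq I$ and $\mathrm{tr}\,O=d$. Hence its entries
$$c(x)=\sum_y\frac{E_y(x_1,x_2)\,E_y(x_3,x_4)}{\mathrm{tr}E_y}$$
satisfy $\sum_xc(x)^2\le d$. We have $F=d^{-1}\sum_xc(x)(-1)^{q(x_1)+\dots+q(x_4)}$.

Adding a random linear function to $q$ randomizes the signs of the logical stabilizers. By (C1), the resulting average of $F$ is $1+\Xi$. So $f=F-1-\Xi$ consists of the terms with $x_1+\dots+x_4\ne0$. These are of two kinds.

Four distinct points with nonzero sum span a unique three-dimensional affine subspace. Each resulting character therefore comes from at most $48$ tuples, and these terms contribute at most $48/d$ to $\|f\|_2^2$.

The other tuples are rearrangements of $(x,x',z,z)$ with $x\ne x'$. For each of the twelve arrangements, the sum of $c$ over $z$ is the $(x,x')$ entry of either $I$ or $\sum_yE_y^2/\mathrm{tr}E_y$. Both matrices have squared Frobenius norm at most $d$. The overcount at $z\in\{x,x'\}$ involves $O(1)$ entries of $c$, each belonging to only one pair $\{x,x'\}$. These terms contribute $O(1/d)$.

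Thus $\|f\|_2^2=O(1/d)$, and Lemma 4 applies. ∎

## Appendix D: Lower bound for restricted measurement families

A uniformly random Clifford maps any quadratic phase state to a uniformly random stabilizer state. Fix the Clifford and the learner's coins so as to maximize the success probability, and conjugate $\mathfrak M$ by that Clifford. We may thus assume that $\psi\sim\pi$ and that the learner is deterministic. Its $i$th POVM is a function of the earlier outcomes $Y_{<i}$.

Set
$$k=\lceil C_0\kappa\rceil,\qquad\eta=n^{-10},\qquad\Lambda=\log(2+n/k),$$
with $\Lambda=1$ instead if $\mathfrak M$ consists of stabilizer bases. Here $C_0$ is a large absolute constant, and $c_1$ below is a small one. Implicit constants depend on neither.

**Proposition 1.** *If the learner uses $T$ copies with $n\le T\le c_1n^2/k$, it succeeds with probability $O(\Lambda kT/n^2)+o(1)$.*

This implies Theorem 2. Take $T$ to be a small constant times $n^2/(k\Lambda)$. If $T\ge n$, the proposition rules out $T$ or fewer copies. If $T<n$, the claim follows from the $\Omega(n)$ bound given by counting dimensions.

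### Part I: The referee

The referee knows $\psi$ and maintains an announced group $A\subseteq S$, initially trivial. The learner ignores the announcements.

Let $R$ be the list of all steps taken and announcements made so far. Let $Y$ be the list of outcomes so far, and let $\mathcal G=(R,Y)$. The outcomes are *not* part of $R$.

A **restoration** applies Lemma 3 to the law of $\psi$ given $\mathcal G$. The referee announces the label $W$ of the piece containing $\psi$, and sets $A\leftarrow W$.

When the learner has chosen its next POVM $\mathcal M$, the referee proceeds as follows.

1. **Flag.** Announce whether $\Xi_{\mathcal M,A}(S)>2^{3k}$. If so, also announce $\mathcal M$.
2. If the flag is not raised, let the **measurement** take place. Then perform a restoration and move to the next copy.
3. If it is raised, begin a *batch*. Set $A_0=A$ and $\xi=\xi_{\mathcal M,A_0}$. While $\dim(A/A_0)<k$, perform a probe followed by a restoration. Then return to step 1.

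A **probe** draws $u\in(S/A_0)^*\setminus(A/A_0)^*$ with probability proportional to $\xi(u)$, announces it, and adjoins it to $A$.

The referee halts after dealing with copy $T$. It also halts, *early*, as soon as a restoration leaves $\dim A>n/200$. There are at most $n$ probes, and hence at most $6T$ steps. The posterior is dense over $A$ at the start and after every restoration.

Let $N_{\rm p}$ be the number of probes, $N_{\rm b}$ the number of batches, and $N_{\rm r}$ the total dimension added by restorations. Then
$$\dim A_{\rm end}=N_{\rm p}+N_{\rm r},\qquad N_{\rm b}\le(N_{\rm p}+N_{\rm r})/k+1. \tag{D1}$$

In a probe, the normalizing sum is at least $2^{3k}-2^k$. The weights $Q(u)=\xi(u)\,2^{-(n-\dim A_0)-1}$ sum to at most one and are determined by $R$. Since $\dim(A/A_0)<k$,
$$\Pr[u\mid\psi,\mathcal G]=\Pr[u\mid\psi,R]\le2^{\,n-\dim A-k}\,Q(u). \tag{D2}$$

We measure what is known beyond $A$ by
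$$\Gamma=\log\frac{\Pr[\psi\mid\mathcal G]}{\pi(S|A)}.$$
Initially $\Gamma=0$. If a step produces an outcome or announcement $M$ and changes $A$ to $A'$, then
$$\Delta\Gamma=\log\frac{\Pr[M\mid\psi,\mathcal G]}{\Pr[M\mid\mathcal G]}-\lambda(A'|A). \tag{D3}$$

For copy $i$, write $p_{i,V}$ for the outcome distribution of its POVM on $\rho_V$. Let $r_i=p_{i,A}$, where $A$ is the announced group when that copy is measured. Let $X_i=p_{i,S}(Y_i)/r_i(Y_i)$, so that $X_i\le2^n$. Outcomes with $r_i(y)=0$ cannot occur and are omitted.

**Lemma 6 (Rough bounds).** *With probability at least $1-\eta$, all $X_i\le2^{5k}$, and*
$$\Gamma_{\rm end}\le36kT,\qquad N_{\rm r}\le\frac{37kT}{\epsilon n},\qquad\dim A_{\rm end}\le\frac n{100}.$$

*Proof.* For any subprobability distribution $Q$ determined by $\mathcal G$, the event $\Pr[M\mid\mathcal G]<2^{-k}Q(M)$ has probability at most $2^{-k}$. By (D3), each of the following therefore fails with probability $O(2^{-k})$.

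- A flag has $\Delta\Gamma\le k+1$.
- A probe has $\Delta\Gamma\le0$, by (D2).
- A restoration has $\Delta\Gamma\le k-\epsilon n\dim(W/A)$, by Lemma 3(2).
- A measurement has $X_i\le2^{5k}$ and $\Delta\Gamma\le6k$.

For the last item, the posterior is dense just before the flag. By Lemma 5(2), the event that the flag is not raised and $F>2^{3k}+2$ has probability at most $2^{-n/3}$. Since $\mathbb E[X_i\mid\psi,\mathcal G]=F$, Markov's inequality bounds $X_i$. Then take $Q=r_i$.

Similarly, $\Gamma_{\rm end}\ge-k$ except with probability $2^{-k}$. For large $C_0$, a union bound gives $-k\le\Gamma_{\rm end}\le36kT-\epsilon nN_{\rm r}$ with probability at least $1-\eta$. For small $c_1$ this makes $N_{\rm r}\le n/300$, and so $\dim A_{\rm end}\le n/200+1+N_{\rm r}\le n/100$. ∎

It remains to bound $N_{\rm p}$, which requires finer estimates of $\mathbb E\,\Delta\Gamma$.

*Convention.* The record $R$ determines the type of the next step and the number of copies measured so far. When analyzing a step, we fix its position in the sequence. We restrict all expectations and information quantities, without renormalizing, to the records for which the step has the stated type and the copies mentioned have been measured. Here $R$, $Y$ and $A$ denote their values before the step.

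### Part II: Information carried by one outcome

For a measured copy $i$, put
$$\mathcal F_i=(Y_{<i},R),\qquad \nu_i(y)=\Pr[Y_i=y\mid\mathcal F_i].$$
Both change as $R$ grows. Note that $\mathcal F_i$ determines the $i$th POVM and $r_i$.

Call $y$ *active* if $\nu_i(y)\le2^{n/100}r_i(y)$ holds now and has held at every stage since the measurement. The set of active values is determined by $\mathcal F_i$. Let $\nu_i'$ be the restriction of $\nu_i$ to this set, and let $a_i$ be the indicator that $Y_i$ is active. Let $N_{\rm x}$ count the copies with $a_i=0$ at the end.

The next lemma is the only place where the size of $\mathfrak M$ is used.

**Lemma 7 (Few outcomes are exposed).** $\ \mathbb EN_{\rm x}=O\big(\tfrac{B+\log n}{n}\,\mathbb EN_{\rm b}+\mathbb EN_{\rm r}+1\big)$.

*Proof.* Fix $\psi$ and the referee's coins. The final record is then determined by a prefix-free string $\sigma$ that lists the position and POVM of each raised flag, and the position and new generators of each nontrivial restoration. Probes need not be listed, because they can be recomputed. Thus
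$$|\sigma|=O\big((B+\log n)N_{\rm b}+nN_{\rm r}+1\big).$$

Now fix any string $\sigma$ that encodes a record. Let $\mathcal B_i$ be the set of $y$ that would be inactive at the end of that record, given $Y_{<i}$, and that satisfy $p_{i,S}(y)\le2^{5k}r_i(y)$. Conditional probabilities on null events are taken to be zero. Each stage deactivates a set of $r_i$-measure at most $2^{-n/100}$. Since $k\le c_1n$,
$$p_{i,S}(\mathcal B_i)\le6T\,2^{5k-n/100}\le2^{-n/200}/(2T).$$

Given $\psi$, the coins and $Y_{<i}$, the outcome $Y_i$ has law $p_{i,S}$. (We let the learner continue after the referee halts.) So $e_\sigma=\#\{i:Y_i\in\mathcal B_i\}$ satisfies
$$\mathbb E\,2^{ne_\sigma/200}\le(1+1/(2T))^T\le2.$$
Kraft's inequality gives $\mathbb E\sum_\sigma2^{ne_\sigma/200-|\sigma|}\le2$. Keep only the true string and apply Jensen's inequality, to get $\mathbb Ee_\sigma\le200(\mathbb E|\sigma|+1)/n$. On the event of Lemma 6, $N_{\rm x}=e_\sigma$. The complementary event contributes at most $T\eta$. ∎

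For a group $V$, define the clipped log-likelihood
$$\varphi_i(V;y)=\log\min\Big\{\eta+\frac{p_{i,V}(y)}{r_i(y)},\ 2^{5k}\Big\},\qquad\varphi_i(V)=\varphi_i(V;Y_i).$$
Its values lie in an interval of length $6k$. For an active outcome, an increase in this likelihood is a lower bound on mutual information.

**Lemma 8 (Likelihood gives information).** *Suppose one of the following holds.*

- *The next step is a probe or a restoration, and $V$ is a random group with $A\subseteq V\subseteq S$ and $\dim V\le n/100$.*
- *The referee has halted with $\dim A\le n/100$, and $V=S$.*

*Let $Z$ be a random variable that, together with $\mathcal F_i$, determines $V$ and a possibly empty set $\mathcal Y$ of outcomes. Suppose $\nu_i'(\mathcal Y)\le\eta2^{-b}$ for a fixed $b$. Then*
$$I(Z;Y_i\mid\mathcal F_i)\ge\mathbb E\Big[a_i\big(\varphi_i(V)-\varphi_i(A)+(b-6k)\,\mathbf 1\{Y_i\in\mathcal Y\}\big)\Big]-3\eta.$$

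*Proof.* Let $\bar\rho=\mathbb E[\rho_V\mid\mathcal F_i]$. We first show that
$$\mathbb E\|\bar\rho-\rho_A\|_1\le2^{-n/3}. \tag{D4}$$
In the second case, this is Lemma 5(1) together with convexity of the norm.

In the first case, let $\mathcal G^-$ be $\mathcal G$ with its last outcome deleted if the previous step was a measurement. Then $\mathcal G^-$ determines $\mathcal F_i$. Moreover, $\mathcal G^-$ consists of a history $\mathcal G^0$ with dense posterior, followed by announcements $M$ that comprise at most one flag and one probe.

By density, (C3) and (D2),
$$\sum_M\max_{v\in\mathcal P_A}\Pr[M,\ v\subseteq S\mid\mathcal G^0]\le\begin{cases}2\cdot2^{\epsilon n-0.99n}&\text{without a probe},\\[2pt] \sum_u2^nQ(u)\,2^{2(\epsilon n-0.99n)}&\text{with a probe }u.\end{cases}$$
In the second line, $u$ and $v$ are two independent new stabilizers. Hence $\mathbb E\max_v\Pr[v\subseteq S\mid\mathcal G^-]\le2^{-0.9n}$.

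Put $\alpha_v=\Pr[v\subseteq V\mid\mathcal G^-]$, so that $\sum_v\alpha_v\le2^{n/100}$. By (C1) and Pauli orthogonality,
$$\big\|\mathbb E[\rho_V\mid\mathcal G^-]-\rho_A\big\|_1^2\le\sum_v\alpha_v^2\le2^{n/100}\max_v\alpha_v.$$
Jensen's inequality and convexity now give (D4).

Next, define $g(Z,y)=1$ for inactive $y$. For active $y$, define
$$g(Z,y)=2^{\varphi_i(V;y)-\varphi_i(A;y)}+2^b\,\mathbf 1\{y\in\mathcal Y\}.$$
Let $\bar g$ be the mean of $g$ when $Z$ and $y$ are drawn independently from their laws given $\mathcal F_i$. The variational formula for relative entropy gives
$$I(Z;Y_i\mid\mathcal F_i)\ge\mathbb E\log g(Z,Y_i)-(\log e)\,\mathbb E[\bar g-1].$$
Clipping from above is concave and 1-Lipschitz, so
$$\mathbb E\big[2^{\varphi_i(V;y)}\,\big|\,\mathcal F_i\big]\le2^{\varphi_i(A;y)}+\frac{|\mathrm{tr}\,E_y(\bar\rho-\rho_A)|}{r_i(y)}.$$
Using $2^{\varphi_i}\ge\eta$ and $\nu'_i\le2^{n/100}r_i$, we get
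$$\bar g-1\le\eta^{-1}2^{n/100}\|\bar\rho-\rho_A\|_1+\eta.$$
By (D4), this has expectation at most $2\eta$. Finally, for active $y\in\mathcal Y$ we have $\log g\ge b\ge\varphi_i(V;y)-\varphi_i(A;y)+b-6k$. ∎

For a step that changes $A$ to $A'$, define its *credit*
$$\Phi=\mathbb E\sum_ia_i\big(\varphi_i(A')-\varphi_i(A)\big).$$

**Corollary 2 (Probes).** *A probe satisfies $\mathbb E\,\Delta\Gamma+\Phi\le-k\Pr[\text{the step is a probe}]+3T\eta$.*

*Proof.* The announcement $u$ is independent of $Y$ given $(\psi,R)$. Therefore
$$I(u;\psi\mid Y,R)=I(u;\psi\mid R)-\sum_iI(u;Y_i\mid\mathcal F_i).$$
By (D2), the first term is at most $\mathbb E[n-\dim A-k]$. Bound the sum by Lemma 8, and use (D3) with $\lambda(A'|A)=n-\dim A$. ∎

### Part III: The cost of a restoration

A restoration depends on all earlier outcomes, so the argument for probes does not apply. Instead, we describe the announced group in chronological order. Each generator is introduced at a measurement whose distribution it noticeably affects, and that measurement provides a short description of it.

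Put $\tilde p_{i,V}=p_{i,V}+\eta r_i$. For groups $V\subseteq U$, let
$$\chi_i(U,V)=\sum_y\nu_i'(y)\Big(\frac{\tilde p_{i,U}(y)}{\tilde p_{i,V}(y)}-1\Big)^2.$$

**Lemma 9 (Describing the visible part).** *Fix $\mathcal F_i$, an admissible group $V_0$, and $c\ge k$. There is a subprobability distribution $Q$ on groups with the following property. For every admissible $U\supseteq V_0$ with $\dim U\le n/100$, one can draw a random $V$ with $V_0\subseteq V\subseteq U$ such that $\chi_i(U,V)\le2^{-c}$ always, and*
$$\mathbb E\log\frac{\Pr[V]}{Q(V)}\le\mathbb E\big[\lambda(V|V_0)+2c\dim(V/V_0)\big]+4\eta.$$

*Proof.* We enlarge $V$ step by step, starting from $V_0$. At the current $V$, let $m=n-\dim V$. For $u,v\in\mathcal P_V$, put
$$t_y(u)=\frac{\mathrm{tr}(E_y\rho_Vu)}{\tilde p_{i,V}(y)},\qquad K(u,v)=\sum_y\nu_i'(y)\,t_y(u)\,t_y(v).$$
The matrix $K$ is positive semidefinite and does not depend on $U$. By (C1) and (C2),
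$$\chi_i(U,V)=\sum_{u,v\in(U/V)^*}K(u,v),\qquad\mathrm{tr}\,K\le2^{m+1}.$$

To bound its norm, let $O=\sum_u\alpha_uu$ with real $\alpha_u$. Cauchy–Schwarz gives $\mathrm{tr}(E_y\rho_VO)^2\le p_{i,V}(y)\,\mathrm{tr}(E_yO\rho_VO)$. Also $\nu_i'\le\eta^{-1}2^{n/100}\tilde p_{i,V}$ and $\mathrm{tr}(\rho_VO^2)\le2\|\alpha\|^2$. Summing over $y$ gives $\|K\|\le2\eta^{-1}2^{n/100}$.

Call $(u,v)$ *heavy* if $|K(u,v)|>2^{-c-1-n/50}$. We have $\sum K(u,v)^2\le\|K\|\,\mathrm{tr}\,K$ and $m\ge0.99n$, so there are at most $2^{2m-1+2c}$ heavy pairs.

Now apply the first of these rules that fits, and repeat.

1. If $\chi_i(U,V)\le2^{-c}$, stop.
2. If $\sum_{u\in(U/V)^*}K(u,u)>2^{-c-1}$, adjoin one $u\in(U/V)^*$, drawn with probability proportional to $K(u,u)$.
3. Otherwise the off-diagonal terms sum to more than $2^{-c-1}$. There are at most $2^{n/50}$ of them, so $(U/V)^*$ contains a heavy pair $u\ne v$. Adjoin the first such pair.

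Let $Q$ be the law of the endpoint of a reference process that does not know $U$. It stops with probability $1-2\eta$. It adjoins a given $u$ with probability $\eta K(u,u)2^{-m-1}$, and a given heavy pair with probability $\eta2^{-(2m-1+2c)}$. Proposals that do not give a group of dimension at most $n/100$ are discarded.

Compare the two processes along a path. The logarithm of the ratio of transition probabilities is at most $4\eta$ for rule 1. It is at most $m+c+2+10\log n$ for rule 2, and at most $(2m-1)+2c+10\log n$ for rule 3. By (C3), the terms $m$ and $2m-1$ add up to $\lambda(V|V_0)$. The remaining terms are at most $2c$ per added dimension. Passing from paths to endpoints cannot increase relative entropy. ∎

**Lemma 10 (Restorations).** *A restoration announcing $W$, with $j=\dim(W/A)$, satisfies*
$$\mathbb E\,\Delta\Gamma+\Phi\le O(k\Lambda)\,\mathbb Ej+O(n^{-7}).$$

*Proof.* The label $W$ is a function of $(\psi,\mathcal G)$, so (D3) gives
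$$\mathbb E\,\Delta\Gamma=H(W\mid Y,R)-\mathbb E\lambda(W|A).$$

**Chains.** Let $t$ be the number of measured copies. A *chain* is a random sequence $A=Z_0\subseteq Z_1\subseteq\dots\subseteq Z_t\subseteq W$ with $\dim Z_t\le n/100$. We say it has *cost* $c$ if
$$\sum_iI(Z_i;W,Y\mid Z_{<i},\mathcal F_i)\le\mathbb E\lambda(Z_t|A)+c\,\mathbb Ej+O(T\eta).$$
We claim that such a chain gives
$$\mathbb E\,\Delta\Gamma\le\big(c+O(\log n)\big)\mathbb Ej-\sum_iI(Z_{\le i};Y_i\mid\mathcal F_i)+O(T\eta). \tag{D5}$$

To see this, write $H(W\mid Y,R)=I(W;Z\mid Y,R)+H(W\mid Z,Y,R)$. By the chain rule,
$$I(W;Z\mid Y,R)=\sum_iI(Z_i;W,Y\mid Z_{<i},\mathcal F_i)-\sum_i\sum_{l\ge i}I(Z_i;Y_l\mid Z_{<i},\mathcal F_l).$$
The double sum equals $\sum_lI(Z_{\le l};Y_l\mid\mathcal F_l)$.

For the remaining entropy, assign weights to the labels of the partition, of which there are at most $2^{n^2}$:

- weight $1-2\eta$ to $W=Z_t$;
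- weight $\eta\,\pi(W|Z_t)/(2n^2)$ to each label $W\supseteq Z_t$ whose piece has mass at least $2^{-2n^2}$;
- weight $\eta2^{-n^2}$ to every label.

By Lemma 3(3), the weights sum to at most one. The smaller pieces have total probability at most $2^{-n^2}$, and $W\ne Z_t$ implies $j\ge1$. Hence
$$H(W\mid Z,Y,R)\le\mathbb E\lambda(W|Z_t)+O(\log n)\,\mathbb Ej+O(\eta).$$
Since $\lambda(Z_t|A)+\lambda(W|Z_t)=\lambda(W|A)$, this proves (D5).

Let $W^*=W$ if $\dim W\le n/100$, and $W^*=A$ otherwise. By Lemma 6, replacing $W$ by $W^*$ changes $\Phi$ by at most $6kT\eta$.

**Stabilizer bases.** Let $Z_i$ be generated by $Z_{i-1}$ and the elements of $W^*$ that are diagonal in the $i$th basis. Only diagonal elements affect the outcome distribution, so $\varphi_i(Z_i)=\varphi_i(W^*)$.

Describe the new generators one at a time. Given $\mathcal F_i$ and the current group $V$, the diagonal candidates commute, so they form at most $2^{\,n-\dim V+1}$ cosets. Give "one more generator" probability $\eta$, and "stop" probability $1-\eta$. By (C3), the chain has cost $O(\log n)$. Now (D5) and Lemma 8 prove the lemma with $\Lambda=1$.

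**General POVMs.** We use chains at several accuracies. Let $c_s=2^s\cdot32k$, and let $s^*=O(\Lambda)$ be the first index with $c_{s^*}\ge n$.

The top chain is $Z_i^{s^*}=W^*$ for $i\ge1$. Listing generators shows that it has cost $3n\le3c_{s^*}$.

For $s<s^*$, in decreasing order, construct $Z^s$ from $Z^{s+1}$. To obtain $Z^s_i$, apply Lemma 9 with fresh coins to $V_0=Z^s_{i-1}$, $U=Z^{s+1}_i$ and $c=c_s$. The distribution $Q$ in that lemma depends only on $(Z^s_{i-1},\mathcal F_i)$. Its relative-entropy bound therefore also bounds $I(Z^s_i;W,Y,U\mid Z^s_{<i},\mathcal F_i)$, and $Z^s$ has cost $2c_s$.

For $s<s^*$, define the set of outcomes on which consecutive chains disagree:
$$\mathcal Y_i^s=\Big\{y:\ \Big|\frac{\tilde p_{i,Z_i^{s+1}}(y)}{\tilde p_{i,Z_i^s}(y)}-1\Big|>\eta\Big\}.$$
Markov's inequality gives $\nu_i'(\mathcal Y^s_i)\le2^{-c_s}\eta^{-2}\le\eta2^{-c_s/2}$. Put
$$\beta_s=\mathbb E\sum_ia_i\mathbf 1\{Y_i\in\mathcal Y_i^s\},\qquad\Phi_s=\mathbb E\sum_ia_i\big(\varphi_i(Z_i^s)-\varphi_i(A)\big).$$
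Outside $\mathcal Y_i^s$, the two values of $\varphi_i$ differ by at most $2\eta$. Hence
$$\Phi_{s+1}\le\Phi_s+6k\beta_s+2T\eta. \tag{D6}$$

Applying (D5) and Lemma 8 to $Z^0$ gives
$$\mathbb E\,\Delta\Gamma+\Phi_0\le4c_0\,\mathbb Ej+O(T\eta). \tag{D7}$$

For $Z^{s+1}$ we gain an extra term. The sequence $Z^s_{\le i}$ is generated from $(Z^{s+1}_{\le i},\mathcal F_i)$ with fresh coins, so adjoining it does not change $I(Z^{s+1}_{\le i};Y_i\mid\mathcal F_i)$. We may therefore use Lemma 8 with $\mathcal Y=\mathcal Y_i^s$ and $b=c_s/2$. Since $b-6k\ge c_s/4$ and $4c_{s+1}=8c_s$,
$$\mathbb E\,\Delta\Gamma+\Phi_{s+1}\le c_s\big(8\,\mathbb Ej-\beta_s/4\big)+O(T\eta). \tag{D8}$$

If $\beta_s\ge32\,\mathbb Ej$ for some $s$, use (D8) for the largest such $s$. Its right side is then at most $O(T\eta)$. If there is no such $s$, use (D7). In either case, all remaining $\beta_s$ are below $32\,\mathbb Ej$, and applying (D6) up to the top gives
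$$\mathbb E\,\Delta\Gamma+\Phi_{s^*}\le(128+192s^*)\,k\,\mathbb Ej+O\big((s^*+1)T\eta\big).$$
Since $\Phi\le\Phi_{s^*}+6kT\eta$, the lemma follows. ∎

### Part IV: Balancing the information

*Proof of Proposition 1.* We bound $\mathbb E\Gamma_{\rm end}$ from both sides.

A measurement has $\mathbb E\,\Delta\Gamma=I(\psi;Y_i\mid\mathcal G)\le\mathbb E\log X_i$. A flag reveals one bit beyond $\mathcal G$. Coding that bit with probabilities $\eta$ and $1-\eta$ gives $\mathbb E\,\Delta\Gamma\le10\log n\cdot\Pr[\text{raised}]+2\eta$. Adding Corollary 2 and Lemma 10 over the at most $6T$ steps, we obtain
$$\mathbb E\Gamma_{\rm end}\le\mathbb E\sum_i\log X_i-\sum_{\rm steps}\Phi-k\,\mathbb EN_{\rm p}+10\log n\ \mathbb EN_{\rm b}+O(k\Lambda)\,\mathbb EN_{\rm r}+o(1). \tag{D9}$$

On the other hand, $\mathbb E\Gamma_{\rm end}$ equals $I(\psi;Y\mid R)$ plus the expected relative entropy of the law of $\psi$ given $R$ with respect to $\pi(\cdot\mid A_{\rm end})$. The latter is nonnegative. Lemmas 6 and 8 give
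$$\mathbb E\Gamma_{\rm end}\ge\sum_iI(\psi;Y_i\mid\mathcal F_i)\ge\mathbb E\sum_ia_i\big(\varphi_i(S)-\varphi_i(A_{\rm end})\big)-o(1). \tag{D10}$$

Consider the contributions of copy $i$ to all the credits and to (D10). When it is measured, $\varphi_i(A)=\log(1+\eta)$. Once inactive, it stays inactive. Its contributions therefore telescope to $\varphi_i(S)-\log(1+\eta)$ if it remains active, and fall short of this by at most $6k$ otherwise.

On the event of Lemma 6, $\varphi_i(S)\ge\log X_i$. The complementary event contributes $O(nT\eta)$. Hence the terms $\log X_i$ cancel when we combine (D9) and (D10), leaving
$$k\,\mathbb EN_{\rm p}\le10\log n\ \mathbb EN_{\rm b}+O(k\Lambda)\,\mathbb EN_{\rm r}+6k\,\mathbb EN_{\rm x}+o(1).$$
By Lemma 7,
$$\mathbb EN_{\rm p}\le O(1+B/n)\,\mathbb EN_{\rm b}+O(\Lambda)\,\mathbb EN_{\rm r}+O(1).$$

For large $C_0$, the coefficient of $\mathbb EN_{\rm b}$ is at most $k/2$. Substituting (D1) gives $\mathbb EN_{\rm p}=O(\Lambda\,\mathbb EN_{\rm r}+k)$. By Lemma 6 and $T\ge n$,
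$$\mathbb E\dim A_{\rm end}=O(\Lambda kT/n).$$
By Markov's inequality, the referee halts early with probability $O(\Lambda kT/n^2)$.

If it does not halt early, the final $\mathcal G$ determines the learner's output. That output is correct for at most $2^n$ states. On the event of Lemma 6,
$$\Pr[\psi\mid\mathcal G]=2^{\Gamma_{\rm end}}\,\pi(S|A_{\rm end})\le2^{36c_1n^2-(0.99n)^2/2}\le2^{-n^2/4}.$$
The success probability is therefore at most $O(\Lambda kT/n^2)+\eta+2^{\,n-n^2/4}$. ∎

## Appendix E: From circuits to finite families

*Proof of Theorem 1(2,3).* The bound $\Omega(n)$ always holds. We may therefore assume $G\le n^2$, and also that the learner uses at most $n^2$ copies.

At most $2G$ ancillas meet a two-qubit gate, and the others only supply random coins. After absorbing single-qubit gates, each circuit has at most $G+n$ gates. Replace each gate by one within distance $n^{-6}$ in a fixed net of size $\mathrm{poly}(n)$. This changes the law of the whole transcript by $o(1)$ in total variation. The rounded circuits form a family with
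$$B=O\big((G+n)\log n\big). \tag{E1}$$
For $G\ge n$, we may take $\kappa=\Theta(G\log n/n)$, and Theorem 2 gives (3).

Clifford circuits satisfy (E1) without rounding. Their POVM elements are obtained by projecting the ancillas of stabilizer basis vectors onto $|0\rangle$. The nonzero elements are thus multiples of stabilizer states with a common unsigned group. Each such POVM is a stabilizer basis measurement followed by classical randomization, so the second part of Theorem 2 gives (2). ∎

*Proof of Corollary 1.* By Theorem 1(1,3), $O(n)$ copies suffice exactly when $T_0=O(n)$. This is (1).

An ancilla-free circuit of depth $D$ has $G\le nD/2$, so (E1) gives $\kappa=O(D\log n)$. This proves the lower bound in (2). For the upper bound, run Algorithm 1 with $k=\Theta(D/\log n)$ and apply Lemma 2.

For (3), single-qubit bases are the case $G=0$ of (E1). There are $2^{O(b^2)}$ Cliffords on $b$ qubits, so one or two layers of blocks of size $b=O(\log n)$ give $2^{O(n\log n)}$ stabilizer bases. In each case $\kappa=O(\log n)$, and Theorem 2 applies. ∎
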